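# Universal dynamics of grouping states in the mean-field multi-resource minority game with weak inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-resource minority game, identical resources divide into groups whose attendances oscillate together. The persistent deterministic oscillations described so far are periodic. We show that on a fully connected network, in the limit of many agents, grouping states can imitate any smooth flow with a compact trapping region. Given such a flow and an accuracy, take any mutation probability $m$ sufficiently close to one but below it. Then, for an interval of minority-preference probabilities $p$ and every sufficiently large number $k$ of resources, there is an attracting grouping state whose return map, in suitable coordinates, approximates the time-one map of the flow together with its derivative. The flow is encoded in the sizes of the groups. In particular, for suitable parameters the game has robust chaotic attractors with arbitrarily many positive Lyapunov exponents. In contrast, all exponents are negative when $(1-m)k^2<(1-p)m^2$, which includes every game with $m=1$ and $p<1$.

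## I. Introduction

The minority game (MG) grew out of Arthur's El Farol problem [1] and was formulated by Challet and Zhang [2] as a model of competition for a scarce resource. Huang, Zhang, Dong, Huang and Lai [3] introduced a version with $k$ resources in which agents imitate winning neighbors. They found that the resources split into two groups with alternating attendances. They also observed period-three states and proposed them as a route to understanding chaos in social systems. Triple grouping was analyzed in Ref. [4], and other work has addressed the suppression of the oscillations [5]. To our knowledge, no chaotic attractor has been established in this model.

There are reasons to expect that none exists. Every branch of the mean-field map in Ref. [3] is a contraction, and there are obstacles to deterministic chaos in the standard MG [6]. The rules also have only three parameters, $p$, $m$ and $k$.

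The purpose of this paper is to determine how far the list of grouping behaviors can be extended. We find that, up to an arbitrarily small error, it contains every smooth flow with a compact trapping region. An arbitrarily weak tendency of agents to keep their previous choice suffices, provided that $p$ and $k$ are chosen accordingly. If this tendency is absent and $p<1$, no Lyapunov exponent is positive.

Chaos is well known in other learning dynamics [7]. The closest precedents for our result are the universality theorems for competing species [8,9] and replicator dynamics [10], and the simulation of nonlinear systems by autobidding [11]. There the target system is written into interaction functions, payoffs or valuations. Here all resources and all agents are identical, so the target must be written into the initial condition. That cluster sizes can act as bifurcation parameters goes back to Kaneko [12]. We also borrow the architecture of the differential analyzer [13] and the formulation of universality through rescaled iterates [14].

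Section II defines the model and Sec. III states the results. The theory is developed in Sec. IV and applied to chaotic attractors in Sec. V. Section VI concludes.

## II. Multi-resource minority game model

In each round, each of $N$ agents selects one of $k$ resources. Let $x_s$ be the fraction selecting resource $s$. The resource and its agents *win* if $x_s\le 1/k$ and *lose* otherwise. With probability $p$, an agent next adopts the resource of a randomly chosen winning neighbor. Otherwise it selects a uniformly random resource with probability $m$ and keeps its resource with probability $1-m$ [3]. We write
$$\varepsilon=1-p,\qquad \delta=1-m,$$
and call $\delta$ the *inertia*.

On a fully connected network, the limit $N\to\infty$ gives
$$x_s'=\varepsilon\delta\,x_s+\frac{\varepsilon m}{k}+p\,\frac{\chi_sx_s}{W},\qquad W=\sum_s\chi_sx_s, \tag{1}$$
where $\chi_s=1$ if $s$ wins and $\chi_s=0$ otherwise. The calculation in Ref. [3] divides the imitating agents equally among the winning resources. It agrees with Eq. (1) when these resources have equal attendance, as in the two-group states treated there.

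Divide the resources into $G$ groups. Group $g$ contains $kw_g$ resources, and its *share* $X_g$ is the sum of their $x_s$. As long as the members of each group win or lose together, Eq. (1) gives the closed system
$$X_g'=\varepsilon\delta X_g+\varepsilon m\,w_g+p\,\frac{\chi_gX_g}{W},\qquad W=\sum_g\chi_gX_g, \tag{2}$$
where $\chi_g=1$ exactly when $X_g\le w_g$. Derivatives and Lyapunov exponents are computed with the winning set of each round held fixed.

## III. Main results

**Theorem 1 (universality).** *Let $\varphi$ be the time-one map of a smooth flow $\dot\xi=f(\xi)$ on $\mathbb R^d$. Let $D$ be a nonempty compact set with $\varphi(D)\subset\operatorname{int}D$, and let $\gamma>0$. There are integers $G,T$ and a number $m_0<1$ with the following property.*

*For every $m\in(m_0,1)$, all $p$ in some nonempty open subinterval of $(0,1)$, and all sufficiently large $k$, there are a division of the resources into $G$ groups and a smooth chart $(\xi,\zeta)$ for the shares, with range containing $K=D\times[-1,1]^{G-1-d}$, such that:*

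*(a) The $T$-round map of Eq. (2) sends $K$ into its interior. On $K$ it is within $C^1$ distance $\gamma$ of*
$$(\xi,\zeta)\mapsto(\varphi(\xi),0). \tag{3}$$

*(b) All orbits starting in $K$ have the same periodic sequence of winning sets and stay a positive distance from the thresholds $X_g=w_g$.*

*(c) Small differences between resources in the same group decay exponentially and do not affect the shares. Thus (a) and (b) describe a nonempty open set of initial conditions of Eq. (1).*

*These conclusions persist under small changes of $p$ and $m$.*

**Theorem 2 (chaos).** *For every $r\ge1$ there is $m_0<1$ such that, for every $m\in(m_0,1)$, an open interval of $p$ and all sufficiently large $k$, Eq. (1) has a trapping region with nonempty interior in which every orbit has at least $r$ positive Lyapunov exponents. The topological entropy on this region is positive. Both properties persist under small changes of $p$ and $m$.*

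**Theorem 3 (contraction).** *If $(1-m)k^2<(1-p)m^2$, all Lyapunov exponents of all orbits of Eq. (1) are negative. This holds for every $k$ when $m=1$ and $p<1$.*

The simulations displayed in Ref. [3] use $m=1$. Theorems 2 and 3 show that this value behaves differently from every value just below it.

## IV. Theory

We first prove part (c) of Theorem 1. We then describe a machine with two kinds of instruction and show that it can integrate any polynomial differential equation. Finally, we choose group sizes for which the game runs this machine. Each parameter is fixed before the next limit is taken.

### A. Relationship between group shares and individual attendances

Suppose that the members of each group have the same status. Within a group, Eq. (1) then applies the same affine map to every $x_s$. The relative deviation $\Delta_s=kw_gx_s/X_g-1$ from the group mean therefore obeys
$$\Delta_s'=\Big(1-\frac{\varepsilon m\,w_g}{X_g'}\Big)\Delta_s .$$
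The factor lies in $[0,1-\varepsilon m w_g]$.

If (b) holds and all $|\Delta_s|$ are small, every resource has the status of its group. By induction this remains true, the shares obey Eq. (2) exactly, and $\Delta_s\to0$ exponentially. Hence (c) follows from (a) and (b).

### B. A machine that integrates differential equations

The machine has $L=2q+1$ positive registers $v_0,\dots,v_{L-1}$ arranged on a ring. We set $Q=q+1$. Register $0$ holds the value $1$ and is never written. A program is a finite list of instructions that is executed repeatedly, and one run through the list is a *pass*. The instructions are
$$\text{Mix}(i,t):\quad v_i\leftarrow(1-t)v_i+t\,v_{i-1}, \tag{4}$$
$$\text{Block}(i,\theta):\quad v_i\leftarrow(1-\theta)v_i+\theta\,\frac{\mu}{v_{i+1}},\quad\text{then}\quad\mu\leftarrow v_iv_{i-1}. \tag{5}$$
Each block in the list has its own memory $\mu>0$. The state consists of the registers and the memories. For now the weights $t,\theta$ lie in $(0,1]$, and we call $\text{Mix}(i,1)$ a *copy* into register $i$.

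**Lemma 1.** *Given $\varphi$, $D$ and $\gamma$, there is a program with $q\ge3$ and all weights in $(0,1)$, a multiple $J$ of $Q$, and a chart $(\xi,\zeta)$ for the state, such that $J$ passes are within $C^1$ distance $\gamma$ of Eq. (3) on the product of $D$ with the cube $|\zeta|_\infty\le1$.*

*Proof.* The trajectories of $D$ up to time one fill a compact set. Translate this set away from the origin, cut off $f$ near the origin, and approximate in $C^1$ by a polynomial. We may thus assume that $f$ is a polynomial of degree at most $e\ge1$ with $f(0)=0$. Fix a closed ball $\mathcal B$ containing these trajectories in its interior.

*Step 1: linear operations.* Put $z_i=1/v_i-1$. For $\kappa\ge0$, let $E_\kappa$ denote a copy into register $i$ followed by a block of weight $\theta=\kappa/(1+\kappa)$. The block is omitted if $\kappa=0$. Its memory obeys
$$\mu'=(1-\theta)v_{i-1}^2+\theta\,\frac{v_{i-1}}{v_{i+1}}\,\mu . \tag{6}$$
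If the two neighbors present the same values on every pass and $\theta v_{i-1}/v_{i+1}<1$, this has an attracting fixed point. At that point we say the block is *at rest*, and $E_\kappa$ acts as
$$z_i\leftarrow z_{i-1}+\kappa(z_{i-1}-z_{i+1}).$$
In Steps 1 and 2 all blocks are at rest.

Take $L=3n_0+3$ with $n_0$ even and large. Call $Z_i=z_{3i}$, for $1\le i\le n_0$, the *main* registers, and put $Z_0=Z_{n_0+1}=0$. Two scratch registers lie between consecutive main values $a$ and $b$. Both can be loaded with any affine combination of $a$ and $b$, as follows.

Copy $a$ into the first and apply $E_1$ to the second, which then holds $2a-b$. Apply $E_\kappa$ to the first, obtaining $a+\kappa(b-a)$, and copy this into the second. A further $E_1$ on the first, followed by a copy, gives $a-\kappa(b-a)$.

Loading the scratch registers on both sides of $Z_i$ and applying $E_1$ to $Z_i$ now gives
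$$Z_i\leftarrow Z_i+A(Z_{i-1}-Z_i)+A'(Z_{i+1}-Z_i)$$
for arbitrary real $A,A'$. Three such operations exchange adjacent main registers:
$$(a,b)\to\big(\tfrac{a+b}2,b\big)\to\big(\tfrac{a+b}2,a\big)\to(b,a).$$
Since $Z_0=0$, we can also replace $Z_1$ by any linear combination of $Z_1$ and $Z_2$. These operations generate all linear maps of the main registers.

*Step 2: polynomials.* If $Z_1=z$ and $Z_2=-z$, copy into registers $4$ and $5$ and apply $\text{Mix}(6,1/2)$. Since
$$\frac12\Big(\frac1{1+z}+\frac1{1-z}\Big)=\frac1{1-z^2},$$
the result is $Z_2=-z^2$. Products follow from $4ab=(a+b)^2-(a-b)^2$.

For $0<\sigma\le1$ we can therefore write a list $\mathcal C$ that replaces the contents $z\in\mathbb R^d$ of the first $d$ main registers by $-\sigma^ef(z/\sigma)$. It computes the monomials and then adds them with their coefficients. These coefficients are bounded independently of $\sigma$, and so are $n_0$, the length of $\mathcal C$ and all its parameters $\kappa$.

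For inputs $z=\sigma\xi$ with $\xi\in\mathcal B$, every intermediate value is thus $O(\sigma)$. For small $\sigma$, all the rest states exist and the multipliers in Eq. (6) are bounded by a constant below one.

*Step 3: integration.* We precede $\mathcal C$ by the following instructions, where $\tau$ is small. For $i=1,\dots,d$ in order, copy into registers $3i-2$ and $3i-1$, apply $\text{Mix}(3i,1-\tau)$, and apply $\text{Block}(3i-1,1)$, with memory $\mu_i$. Afterwards copy into registers $3,6,\dots,3d$, and then into $3d+1,3d+2,\dots,L-1$.

Let $y_i$ be the content of register $3i$ at the start of the pass. The mixes produce $A_i=\tau y_i+(1-\tau)A_{i-1}$, where $A_0=1$. The $i$th block outputs $\mu_i/A_i$ and stores $\mu_i'=\mu_iA_{i-1}/A_i$. Define $\xi_i$ by $1/\mu_i=1+\sigma\xi_i$. Then, exactly,
$$\xi_i'=\xi_i+\frac{\tau}{\sigma}(1+\sigma\xi_i)\Big(\frac{y_i}{A_{i-1}}-1\Big). \tag{7}$$

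At $\tau=0$, the variable $\xi$ is constant and all old register contents are erased. The list $\mathcal C$ receives the input $\sigma\xi$. Its rest state depends smoothly on $\xi$ and has $y_i=1/(1-\sigma^ef_i(\xi))$.

Let $\zeta$ be the deviation from this rest state of the memories of $\mathcal C$, in their order of execution, followed by the registers. With $\tau=\sigma^{1-e}/J$, one pass has the form
$$\xi'=\xi+J^{-1}V(\xi,\zeta,1/J),\qquad \zeta'=H(\xi,\zeta,1/J),$$
where $V$ and $H$ are smooth, $H(\xi,0,0)=0$, and Eq. (7) gives
$$V_i(\xi,0,0)=f_i^\sigma(\xi):=\frac{(1+\sigma\xi_i)f_i(\xi)}{1-\sigma^ef_i(\xi)} .$$
As $\sigma\to0$, $f^\sigma\to f$ in $C^1(\mathcal B)$. Fix $\sigma$ so that the time-one map $\varphi^\sigma$ of $f^\sigma$ is within $\gamma/3$ of $\varphi$ in $C^1$ on $D$.

*Step 4: separation of time scales.* At $\tau=0$, the new value of each memory depends only on $\xi$, on itself and on earlier memories. Hence $\partial_\zeta H(\xi,0,0)$ is triangular. Its diagonal consists of the multipliers in Eq. (6) and zeros. After rescaling the components of $\zeta$ by constants, we have $\|\partial_\zeta H\|_\infty\le\lambda<1$ for $\xi\in\mathcal B$, $|\zeta|_\infty\le1$ and large $J$.

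Below, $C$ denotes constants independent of $J$. Since $|\zeta'|\le\lambda|\zeta|+C/J$, the cube is preserved while $\xi\in\mathcal B$. After $\nu$ passes,
$$|\zeta_\nu|\le\lambda^\nu+C/J,\qquad \|\partial_\xi H\|\le C(\lambda^\nu+1/J).$$
A tangent vector $(\hat\xi,\hat\zeta)$ therefore satisfies
$$|\hat\xi_{\nu+1}-\hat\xi_\nu|\le\frac CJ\big(|\hat\xi_\nu|+|\hat\zeta_\nu|\big),\qquad |\hat\zeta_{\nu+1}|\le\lambda|\hat\zeta_\nu|+C\Big(\lambda^\nu+\frac1J\Big)|\hat\xi_\nu| .$$
The sum $\sum_{\nu<J}(\lambda^\nu+1/J)$ is bounded. A unit tangent vector thus stays bounded for $\nu\le J$, and consequently $|\hat\zeta_\nu|\le C[(\nu+1)\lambda^\nu+1/J]$.

It follows that $\xi_\nu$ and $\hat\xi_\nu$ obey the Euler schemes with step $1/J$ for $f^\sigma$ and its variational equation, with errors whose sum is $O(1/J)$. By the discrete Gronwall inequality, orbits from $D$ stay in $\mathcal B$, and the map of $J$ passes converges in $C^1$ to $(\varphi^\sigma(\xi),0)$.

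Fix a multiple $J$ of $Q$ for which the error is below $\gamma/3$. With $J$ and the chart fixed, the map depends smoothly on the weights. Slightly lowering the weights that equal one completes the proof. ∎

We need one adjustment. During the $J$ passes, all register contents lie in some interval $[1/C_0,C_0]$. A mix of weight $t<1$ equals $n$ consecutive mixes of weight $1-(1-t)^{1/n}$, and the intermediate contents stay in this interval. We may therefore assume that every mix satisfies
$$t<\frac1{QC_0^2}. \tag{8}$$

### C. Mean-field theory for strong minority preference and weak inertia

We now return to the game. Fix $j\ge1$ and put $M=jq+Q$. Fix also $\Gamma>0$ and a positive $M$-periodic sequence $\omega_n$. We let $\delta\to0$ with
$$\eta=\delta^{j+1}/\Gamma,\qquad \varepsilon=\eta^q. \tag{9}$$
There are $M$ *small* groups, indexed modulo $M$, with relative sizes $\eta\omega_n$. The remaining resources form $Q$ equal *large* groups, indexed modulo $Q$. Thus $G=M+Q$. Until the end of Sec. IV D, the sizes are treated as real parameters of Eq. (2).

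The intended schedule is the following.

- Large group $n$ loses in round $2n+1$.
- Small group $n$ loses in rounds $2(n+lq)$ for $l=0,\dots,j$.
- In all other cases a group wins.

We give the label $(n,l)$ to small group $n-lq$, which loses in round $2n$. In round $2n-1$, label each small group by its next loss. The labels are $(n+i,0)$ for $0\le i\le q$, and $(n+i,l)$ for $0\le i<q$ and $1\le l\le j$. Write the shares in this round as
$$X_{\text{large }n+i}=\eta^{i+1}\frac{B_{n+i}}{B_{n-1}}\quad(0\le i<q),\qquad X_{(n+i,l)}=\eta^{i+1}\delta^l\,\frac{P^l_{n+i}}{B_{n-1}}. \tag{10}$$
Large group $n-1$ holds the rest. The positive numbers $B$ and $P$, taken up to a common factor, are coordinates for the shares. The passage from round $2n-1$ to round $2n+1$ is called *stage* $n$.

**Lemma 2.** *Put $a_n=B_n/(B_n+P_n^0)$. Consider a compact set of coordinates on which*
$$a_n<1/Q,\qquad P_n^0<\omega_nB_{n-1}, \tag{11}$$
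*and on which the second inequality also holds for $n+1$. For small $\delta$, rounds $2n-1$ and $2n$ obey the schedule with strict inequalities. As $\delta\to0$, stage $n$ converges in $C^1$ to*
$$B_{n+q}=\frac{P_n^0+2B_n}{Q},\qquad P^{l+1}_{n+q}=a_nP^l_n\ \ (l<j),\qquad P^0_{n+Q}=\omega_{n+Q}B_n+\Gamma a_nP^j_n, \tag{12}$$
*with the other coordinates unchanged.*

*Proof.* We write $\sim$ for equality up to a factor $1+O(\delta)$.

In round $2n-1$, large group $n-1$ has share $\sim1$ and loses. Group $(n,0)$ wins by Eq. (11). The other small groups have shares $o(\eta)$ and the other large groups have shares $o(1)$, so they also win. With $S=B_n+P_n^0$, we have $W\sim\eta S/B_{n-1}$.

By Eq. (2), the shares in round $2n$ are
$$X_{\text{large }n+i}\sim\eta^iB_{n+i}/S,\qquad X_{(n+i,l)}\sim\eta^i\delta^lP^l_{n+i}/S,\qquad X_{\text{large }n-1}\sim\eta^q/Q .$$
In the first two expressions the mutation terms, of orders $\eta^q$ and $\eta^{q+1}$ respectively, are negligible.

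The groups $(n,l)$ now lose, because $\delta^l\gg\eta$. Large group $n$ has share $\sim a_n<1/Q$ and wins. Group $(n+1,0)$ wins because $P^0_{n+1}/S<P^0_{n+1}/B_n<\omega_{n+1}$. All other groups win by their orders of magnitude. Thus $W\sim a_n$.

In the next update the winners' shares are divided by $a_n$ to leading order. This gives Eq. (10) with $n$ replaced by $n+1$. The only winner whose mutation term matters is large group $n-1\equiv n+q$, whose share becomes
$$\sim\frac{\eta^q}{Q}\Big(\frac1{a_n}+1\Big)=\eta^q\,\frac{P_n^0+2B_n}{QB_n}.$$
The share of the losing group $(n,l)$ becomes
$$\sim\eta^q\Big(\delta^{l+1}\frac{a_nP_n^l}{B_n}+\eta\,\omega_{n-lq}\Big).$$
For $l<j$ the first term dominates. For $l=j$ both terms contribute, since $\delta^{j+1}=\Gamma\eta$, and we have $\omega_{n-jq}=\omega_{n+Q}$. This gives Eq. (12).

After the displayed powers are removed, the stage map is rational in $\delta$ and the coordinates, with denominators that are positive at $\delta=0$. The convergence therefore includes derivatives. ∎

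### D. Encoding a program in the group sizes

*Placement of the instructions.* Take the program of Lemma 1, with accuracy $\gamma/4$, adjusted to satisfy Eq. (8). Assign stage $n$ to register $i$ when $n\equiv iq\pmod L$. Since $q$ and $L$ are coprime, we can place the instructions, in order, at stages assigned to their registers so that

- blocks are at stages $n\equiv0\pmod q$;
- mixes are at stages $n\equiv1\pmod q$;
- these stages are at least $L$, and are at least $L$ apart.

Choose $j\equiv1\pmod L$ so large that they are also at most $M-L$. Then $M=(j-1)q+L$ is a multiple of $L$, and $M\equiv1\pmod q$. Repeat the placement with period $M$. All other stages are *idle*.

If $n$ is a block stage, the stages $n+lq$ with $0\le l\le j$, reduced to $[0,M)$, are congruent to $0$ or $-1$ modulo $q$. Since $q\ge3$,
$$\text{none of the stages } n+lq,\ 0\le l\le j,\text{ is a mix stage.} \tag{13}$$

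*A reference solution.* Let $R$ be large. Define an $M$-periodic sequence $c_n$ as follows.

- For a block of weight $\theta$ at stage $n$, put $c_n=\theta R^2$.
- For a mix of weight $t$ at stage $n$, put $c_{n+1}=2/(Qt)$ and $c_{n+2}=\dots=c_{n+q}=1$.
- Put $c_n=R$ at all remaining indices.

Let $\bar B_0=1$ and $\bar B_n=c_n\bar B_{n-1}$, and define
$$\Lambda=c_1\cdots c_M,\qquad h_n=\bar B_n/\bar B_{n+q},\qquad \Gamma=\Lambda^2Q^{j+1}/R^2 .$$
At a mix stage $h_n=Qt/2<1/2$. At every other stage $h_n\to0$ as $R\to\infty$.

The first two relations in Eq. (12) are solved by the positive numbers
$$\bar P_n^0=Q\bar B_{n+q}-2\bar B_n,\qquad \bar a_n=\frac{h_n}{Q-h_n},\qquad \bar P^{l+1}_{n+q}=\bar a_n\bar P_n^l .$$
Put $\theta_n=\Gamma\bar a_{n-Q}\bar P^j_{n-Q}/\bar P^0_n$. We have $\bar P^0_{n-M}/\bar P^0_n=1/\Lambda$. Since $(j+1)q=M-1$, we also have $\prod_{l=0}^jh_{n-M+lq}=\bar B_{n-M}/\bar B_{n-1}=c_n/\Lambda$. Hence
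$$\theta_n=\frac{c_n}{R^2}\prod_{l=0}^j\Big(1-\frac{h_{n+lq}}Q\Big)^{-1}.$$
By Eq. (13), $\theta_n$ tends to the weight $\theta<1$ at a block stage. It tends to zero at every other stage.

For large $R$ we can thus choose the group sizes by
$$\omega_n=(1-\theta_n)\,\bar P_n^0/\bar B_{n-Q}. \tag{14}$$
This sequence is positive and $M$-periodic, and it makes $(\bar B,\bar P)$ a solution of all of Eq. (12).

*Dynamics relative to the reference solution.* Put $b_n=B_n/\bar B_n$, $\pi^l_n=P_n^l/\bar P_n^l$, $t_n=2h_n/Q$ and
$$\rho_n=\frac{a_n}{\bar a_n}=\frac{b_n}{(1-\bar a_n)\pi_n^0+\bar a_nb_n}.$$
Equation (12) becomes
$$\begin{aligned}b_{n+q}&=(1-t_n)\pi_n^0+t_nb_n,\\ \pi^{l+1}_{n+q}&=\rho_n\pi_n^l,\\ \pi^0_{n+Q}&=(1-\theta_{n+Q})b_n+\theta_{n+Q}\,\rho_n\pi_n^j,\end{aligned} \tag{15}$$
and Eq. (11) becomes
$$\bar a_n\rho_n<1/Q,\qquad h_{n-Q}\,\pi_n^0<(1-\theta_n)\,b_{n-1}. \tag{16}$$
All coefficients converge as $R\to\infty$. Any fixed number of stages of Eq. (15) therefore converges in $C^1$ on compact sets of positive coordinates.

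*Identification of the limit.* Set $R=\infty$ and write $u_n=b_{n+q}$. Away from mix stages, $u_n=\pi_n^0$ and $\rho_n=b_n/b_{n+q}$. For a block stage $n$, Eq. (13) gives the telescoping product $\prod_{l=0}^j\rho_{n-M+lq}=b_{n-M}/b_{n-1}$. Equation (15) reduces to
$$u_n=\begin{cases}u_{n-L}&\text{at an idle stage},\\[2pt] (1-t)u_{n-L}+t\,u_{n-q}&\text{at a mix stage},\\[2pt] (1-\theta)u_{n-L}+\theta\,\dfrac{u_{n-M}\,u_{n-M-q}}{u_{n-Q}}&\text{at a block stage}.\end{cases} \tag{17}$$
If stage $n$ belongs to register $i$, then $u_{n-L}$, $u_{n-q}$ and $u_{n-Q}$ are the latest contents of registers $i$, $i-1$ and $i+1$. The product $u_{n-M}u_{n-M-q}$ is the memory stored one pass earlier. Thus Eq. (17) is exactly Eqs. (4) and (5), and $M$ stages execute one pass.

To match the initial data, fix the common factor by $\pi_0^0=1$ and divide the coordinates in round $-1$ into three sets.

1. The numbers $b_0,\dots,b_{q-1},\pi_0^0,\dots,\pi_q^0$ equal $u_{-q},\dots,u_q$. They are the $L$ registers.
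2. For a block stage $n\in[0,M)$, small group $n$ has a label $(i,l)$ with $l\ge1$. We replace its coordinate $\pi^l_i$ by $\mu=\pi_i^lb_i$. The same telescoping shows that $\mu$ is the numerator used at stage $n$, and that this coordinate equals $u_nu_{n-q}$ one pass later. It is the memory of the block.
3. The remaining coordinates are $b_{-1}$ and the other $\pi_i^l$ with $l\ge1$. They do not affect the first two sets, because $\theta_n=0$ for the corresponding groups. After a pass they are smooth positive functions of the machine state at the start of that pass.

Use the chart of Lemma 1 for the first two sets. Append to $\zeta$ the logarithms of the third set, multiplied by a small positive constant. If this constant is small enough, the appended coordinates after $J$ passes are $C^1$-small. The map of $JM$ stages is then within $\gamma/2$ of Eq. (3) on $K$.

We check Eq. (16) along these orbits, still at $R=\infty$. The first inequality is trivial unless $n$ is a mix stage. In that case $\bar a_n=t/(2-t)\le t$ and $\rho_n\le C_0^2$, so it follows from Eq. (8). The second is trivial unless $n-Q$ is a mix stage. In that case $\theta_n=0$ and $h_{n-Q}=Qt/2$, while $\pi_n^0$ and $b_{n-1}$ are register contents. It again follows from Eq. (8).

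*Proof of Theorem 1.* We may assume that $\gamma$ is smaller than both $1$ and the distance from $\varphi(D)$ to the complement of $D$. Any map within $\gamma$ of Eq. (3) then sends $K$ into its interior.

By compactness, fix a finite $R$ for which Eq. (16) holds along all orbits from $K$ for $0\le n\le JM$, and the error is below $3\gamma/4$. This fixes $\Gamma$ and the $\omega_n$.

Put $T=2JM$. Since $Q$ divides $J$, every group has the same role after $T$ rounds as at the start. Apply Lemma 2 to the $JM$ stages. It gives (a) and (b) for every sufficiently small $\delta=1-m$, with $p=1-\eta^q$ and the sizes chosen above.

Now keep the chart fixed. All the threshold inequalities are strict on a compact set, and Eq. (2) with a prescribed schedule is smooth in $(p,m,w)$. Hence (a) and (b) hold in a neighborhood of these parameters. For all sufficiently large $k$, this neighborhood contains sizes for which every $kw_g$ is a positive integer. Part (c) was proved in Sec. IV A. ∎

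### E. Stability when inertia is negligible

*Proof of Theorem 3.* Put $\beta=\varepsilon m/k$, which is positive under the hypothesis. After one round, every $x_s\ge\beta$. For a tangent vector $\hat x$ to the simplex, let $\vartheta_s=\hat x_s/x_s$ and $\operatorname{osc}\vartheta=\max_s\vartheta_s-\min_s\vartheta_s$. Since $\sum_sx_s\vartheta_s=0$, this is a norm, uniformly equivalent to the Euclidean norm of $\hat x$.

Let $\bar\vartheta=\sum_s\chi_sx_s\vartheta_s/W$. Differentiating Eq. (1) gives
$$\vartheta_s'=\frac{\varepsilon\delta x_s}{x_s'}\,\vartheta_s+\frac{p\chi_sx_s}{Wx_s'}\,(\vartheta_s-\bar\vartheta).$$
The first coefficient lies in $[0,\delta k/m]$ and the second in $[0,1-\beta]$. For both $\vartheta$ and $\vartheta-\bar\vartheta$, zero lies between the smallest and the largest entry. Therefore
$$\operatorname{osc}\vartheta'\le\Big(1-\frac{\varepsilon m}k+\frac{\delta k}m\Big)\operatorname{osc}\vartheta .$$
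The factor is below one exactly when $\delta k^2<\varepsilon m^2$. ∎

## V. An example: emergence of high-dimensional chaos

*Proof of Theorem 2.* Take the product of $r$ copies of the torus map with matrix $\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Its suspension is an Anosov flow on a closed manifold, with $r$ unstable directions. Embed the manifold in some $\mathbb R^d$ and extend the flow so that the manifold is strongly attracting.

Along the manifold there is a continuous invariant splitting $\mathbb R^d=E^u\oplus E^{cs}$ with $\dim E^u=r$. Vectors in $E^u$ grow exponentially and those in $E^{cs}$ stay bounded. Speed up the flow until the least expansion of $D\varphi$ on $E^u$ is at least $4\max(1,\|D\varphi|_{E^{cs}}\|)$. Let $D$ be a thin trapping tube around the manifold, and extend the splitting continuously to it.

Apply Theorem 1, and consider on $K$ the cones
$$|\hat\xi^{cs}|+|\hat\zeta|\le|\hat\xi^u| . \tag{18}$$
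For a thin enough tube and small enough $\gamma$, the derivative of the $T$-round map sends these cones into the narrower cones $|\hat\xi^{cs}|+|\hat\zeta|\le|\hat\xi^u|/2$. It also multiplies $|\hat\xi^u|$ by at least $3$.

Each cone contains an $r$-dimensional subspace. Every orbit therefore has $r$ Lyapunov exponents, understood as lower limits, that are at least $(\ln3)/T$. The shares are linear functions of the attendances, so the same holds for Eq. (1) on the set described in part (c).

For the entropy, uniform continuity gives a distance $\varrho>0$ with the following property. If two points of $K$ are within $\varrho$ and their difference lies in the cone (18), then the difference of their images lies in the image cone, with its unstable component at least doubled. A short segment parallel to $E^u$ thus contains a constant multiple of $2^n$ points, any two of which separate to distance $\varrho$ within $n$ iterates. The entropy is at least $(\ln2)/T$ per round.

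Both arguments use only the conclusions of Theorem 1, so they persist under small changes of $p$ and $m$. ∎

The trapping regions also confine a large finite population for a long time. Given the present state, the agents choose independently, and the expected attendances differ from Eq. (1) by $O(1/N)$. The region is mapped into its interior and its orbits avoid the thresholds, so errors below some fixed size cannot cause an escape. By Hoeffding's inequality, a larger error has probability at most $2ke^{-cN}$ per round for large $N$, where $c>0$ depends on the region. With high probability the lifetime is therefore at least exponential in $N$.

## VI. Conclusions and discussions

We have shown that grouping in the mean-field multi-resource MG can carry any smooth flow with a compact trapping region, to any accuracy, for suitable $p$, $m$ and $k$. The mechanism is visible in Eq. (12). Its term $\Gamma a_nP_n^j$ comes from agents who remain at a losing resource. This term retains a ratio of earlier attendances and supplies the block instruction, while the competition between a large and a small group supplies the mix.

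In our examples the sequence of winners is strictly periodic, even when the attendances are chaotic. A periodic record of wins and losses is therefore not enough to conclude that the underlying state is periodic.

The construction uses $p$ and $m$ very close to one, a very large $k$, and groups of very different sizes. The chart magnifies small variations in attendance. The basins are open, but we do not claim that they are reached from a typical initial condition. It remains open whether chaos occurs for every $m<1$, for a moderate number of resources, or on the square lattice.
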